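\documentclass[reqno]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,bbm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\ii}{\mathbbm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathcal{B}_\gamma}
\newcommand{\Pg}{\mathcal{P}_\gamma}
\newcommand{\Tg}{\mathcal{T}_\gamma}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[How Many Shifts of a Short Mask Are Needed?]{How Many Shifts of a Short Mask Are Needed to Invert the Spectrogram of a Bandlimited Signal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Perlmutter, Merhi, Viswanathan, and Iwen recover every $\gamma$-bandlimited signal in $\C^d$ from spectrogram measurements at $L=2\gamma-1$ equispaced shifts of a suitable mask of length $\delta$. We study how far $L$ can be lowered, assuming $\gamma,\delta,L\geq2$ and at least $2\delta-1$ frequencies per shift. If the shifted masks do not overlap, then $(\delta-1)L\geq2\gamma-3$ is necessary, however many masks are used. In that setting, for almost every single mask, this inequality is sufficient once $d$ is large, and $(\delta-2)L\geq2\gamma-3$ is sufficient for every $d$. If the shifted masks overlap, the largest recoverable bandwidth lies between $d/2-2d/\delta$ and $d/2+\delta$. Finally, when $(\delta-1)L\geq2\gamma-3$ and $d\to\infty$ with the other parameters fixed, the optimal noise amplification of a unit-norm mask has exact order $d^{1+\lceil(2\gamma-3)/L\rceil}$. The sharp lower bounds come from real Schubert calculus. The recovery guarantees are for least squares and do not come with a fast algorithm.
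\end{abstract}

\maketitle

\section{Introduction}

In \emph{phase retrieval} one must reconstruct a signal from the magnitudes of linear measurements. In ptychography these magnitudes are diffraction patterns, one for each position of a small illuminating spot, and each position costs time and radiation dose. This paper asks how few positions suffice when the signal is bandlimited, and what is lost in noise robustness by using fewer.

We work in the model of Perlmutter, Merhi, Viswanathan, and Iwen \cite{PMVI}. Write $[n]_0=\{0,\dots,n-1\}$. Unless stated otherwise, our parameters are integers with
\begin{equation}\label{eq:standing}
2\leq\gamma\leq d,\qquad 2\leq\delta\leq d,\qquad K\geq2\delta-1,\qquad L\geq2,\qquad d=aL.
\end{equation}
Let $\B=\{\x\in\C^d:\operatorname{supp}(\widehat{\x})\subseteq[\gamma]_0\}$. A \emph{mask} is a vector $\m\in\C^\delta$, and it produces the $K\times L$ measurement matrix
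\begin{equation}\label{eq:Y}
Y_{k,\ell}(\x)=\Big|\sum_{j=0}^{\delta-1}m_j\,x_{\ell a+j}\,e^{-2\pi\ii jk/K}\Big|^2,\qquad k\in[K]_0,\quad \ell\in[L]_0.
\end{equation}
When $K$ divides $d$ this is the subsampled spectrogram of \cite{PMVI}, but we will not need that divisibility. The indices of $\x$, which we call \emph{pixels}, are taken modulo $d$. The $\ell$-th \emph{window} is the set of pixels $\ell a+[\delta]_0$. The windows are disjoint if $a\geq\delta$, and they cover every pixel if $a\leq\delta$.

Let $\dist(\x,\y)=\min_\phi\|\x-e^{\ii\phi}\y\|_2$. We say that $\m$ \emph{recovers} $\B$ if, for all $\x,\y\in\B$, the equality $Y(\x)=Y(\y)$ implies $\dist(\x,\y)=0$. The \emph{noise amplification} $\mathcal C(\m)$ is the infimum of the constants $C$ for which some map $\Delta:\R^{K\times L}\to\C^d$ satisfies
\begin{equation}\label{eq:amp}
\frac{\dist\big(\x,\Delta(Y(\x)+N)\big)}{\|\x\|_2}\leq C\,\frac{\|N\|_F}{\|\x\|_2^2}
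\qquad\text{for all }\x\in\B\setminus\{\mathbf 0\},\ N\in\R^{K\times L}.
\end{equation}
It is infinite if $\m$ does not recover $\B$. In this language, the guarantee of \cite{PMVI} for bandlimited signals reads as follows.

\begin{thm}[See {\cite[Theorem 2]{PMVI}}]\label{thm:old}
Suppose that $\gamma\leq2\delta-1<d$ and that $K=2\delta-1$ and $L=2\gamma-1$ divide $d$. Pad $\m$ with zeros to length $d$, and suppose that
\[
\mu_2=\min_{|r|<\gamma,\ |j|<\delta}\Big|\sum_{n=0}^{d-1}\widehat m_n\overline{\widehat m_{n+r}}\,e^{-2\pi\ii nj/d}\Big|>0.
\]
Let $\sigma_\gamma(W)$ be the smallest singular value of $W=(e^{-2\pi\ii jr/d})_{|j|<\delta,\,r\in[\gamma]_0}$. Then
\begin{equation}\label{eq:old}
\mathcal C(\m)\leq\frac{(1+2\sqrt2)\,d^2}{\sigma_\gamma(W)\sqrt{KL}\,\mu_2}.
\end{equation}
\end{thm}

The bound \eqref{eq:old} is achieved by an efficient algorithm based on Wigner distribution deconvolution. That algorithm uses $2\gamma-1$ shifts because products such as $x_n\overline{x_{n+j}}$ have $2\gamma-1$ Fourier modes, so its number of shifts does not decrease as the mask gets longer.

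\subsection{Main Results}

Throughout the paper we let
\begin{equation}\label{eq:p}
p=\Big\lceil\frac{2\gamma-3}{L}\Big\rceil.
\end{equation}
Our first result limits what any mask and any algorithm can do.

\begin{thm}[Lower Bounds for All Masks]\label{thm:lower}
Assume \eqref{eq:standing}.
\begin{enumerate}
\item[(i)] Suppose that either
\[
a\geq\delta\ \text{ and }\ (\delta-1)L\leq2\gamma-4,\qquad\text{or}\qquad a\leq\delta\ \text{ and }\ \gamma>\lceil L/2\rceil a+\delta-a.
\]
Then there are linearly independent $\x,\y\in\B$ which agree on each window up to a unimodular factor depending on the window. In particular, $Y(\x)=Y(\y)$ for all masks simultaneously.
\item[(ii)] For every shift size $a$ and every mask with $\|\m\|_2=1$,
\begin{equation}\label{eq:lower}
\mathcal C(\m)\geq\frac{p!}{\sqrt{KL}}\Big(\frac{d}{\pi\gamma\delta}\Big)^{p+1}.
\end{equation}
\end{enumerate}
\end{thm}

Part (i) applies even to an observer who knows each windowed piece of the signal up to a phase. A single mask reveals less, since one-dimensional Fourier magnitudes typically leave exponentially many candidates for each piece. Our next two results show that one mask nevertheless does almost as well. The first holds in every dimension.

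\begin{thm}[Recovery in Every Dimension]\label{thm:all}
Fix $\delta\geq2$. For almost every $\m\in\C^\delta$, and for the mask $m_j=\exp(-j^2/\delta^2)$, the following holds for all parameters satisfying \eqref{eq:standing}. If some $n$ of the windows together cover $M$ pixels and
\begin{equation}\label{eq:count}
M-2n\geq2\gamma-3,
\end{equation}
then $\m$ recovers $\B$ and $\mathcal C(\m)<\infty$.
\end{thm}

For disjoint windows, \eqref{eq:count} with $n=L$ becomes $(\delta-2)L\geq2\gamma-3$. This misses the necessary condition by one pixel per window. The last pixel can be saved when $d$ is large, which is the regime in which Theorem \ref{thm:old} uses far fewer than $d$ measurements.

\begin{thm}[The Exact Threshold and Exponent for Large $d$]\label{thm:sharp}
Fix $\delta\geq2$. For almost every $\m\in\C^\delta$, and for the mask $m_j=\exp(-(4j-2\delta+1)^2/(4\delta^2))$, the following holds. If $\gamma,L\geq2$ and
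\begin{equation}\label{eq:threshold}
(\delta-1)L\geq2\gamma-3,
\end{equation}
then there are constants $C$ and $d_0$, depending only on $\m$, $\gamma$, and $L$, such that for every multiple $d\geq d_0$ of $L$ and every $K\geq2\delta-1$, the mask $\m$ recovers $\B$ and
\begin{equation}\label{eq:upper}
\mathcal C(\m)\leq C\,\frac{d^{\,p+1}}{\sqrt K}.
\end{equation}
\end{thm}

The bounds \eqref{eq:lower} and \eqref{eq:upper} have the same dependence on $d$ and $K$. The uniqueness statements can be summarized in terms of the largest bandwidth $\gamma^*\in\{1,\dots,d\}$ for which some mask of length $\delta$ recovers $\mathcal B_{\gamma^*}$.

\begin{cor}\label{cor:band}
Let $d,\delta,K,L,a$ be as in \eqref{eq:standing}. If $a\geq\delta$, then
\[
\Big\lfloor\frac{(\delta-2)L+3}{2}\Big\rfloor\leq\gamma^*\leq\Big\lfloor\frac{(\delta-1)L+3}{2}\Big\rfloor,
\]
with equality on the right when $d$ is sufficiently large in terms of $\delta$ and $L$. If $a\leq\delta$, then
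\[
\frac d2-\frac{2d}{\delta}<\gamma^*<\frac d2+\delta.
\]
\end{cor}

Thus, for $1\ll\delta\ll d$, the recoverable bandwidth is asymptotically half the number $\min(\delta L,d)$ of illuminated pixels. Theorem \ref{thm:old} reaches about half the number of \emph{shifts}, and only when $\gamma\leq2\delta-1$. For instance, the noise experiment for Algorithm 2 of \cite{PMVI} has $d=190$, $\delta=48$, $K=95$, $L=19$, and $\gamma=10$. Five of those windows cover every pixel, so by Theorem \ref{thm:all} the same samples determine all signals of bandwidth $91$ for almost every mask. Likewise, for $1\ll\delta\ll\gamma$ and disjoint windows, Theorem \ref{thm:all} needs only $KL=(4+o(1))\gamma$ measurements, whereas Theorem \ref{thm:old} always uses at least $\gamma(2\gamma-1)$.

We can also compare noise bounds as $d\to\infty$ with the other parameters fixed. If $\|\m\|_2=1$ then $\mu_2\leq d$. Applying $W$ to the coefficients of $(1-u)^{\gamma-1}$ gives $\sigma_\gamma(W)\leq\sqrt K(2\pi\delta/d)^{\gamma-1}$. Hence the right side of \eqref{eq:old} grows at least like $d^\gamma$. The optimal order for $L=2\gamma-1$ is $d^2$, and when $\delta\geq\gamma$ the order $d^\gamma$ is already attained with two shifts.

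Our results have two limitations. The upper bounds are attained by least squares, for which we give no fast algorithm. Also, the constants $C$ and $d_0$ in Theorem \ref{thm:sharp} come from a compactness argument and are not explicit.

\subsection{Related Work}

The closest earlier result is Theorem \ref{thm:old}, whose method was extended to functions of a continuous variable in \cite{IPSV}. Bodmann and Hammen \cite{BH} recover polynomials of degree less than $\gamma$ from three magnitudes at each of $2\gamma-1$ equispaced positions. Alaifari and Wellershoff treat bandlimited signals in the fully sampled discrete setting \cite{AW1} and on the real line \cite{AW2}. Large shifts are allowed in \cite{JEH,BCE}, which prove uniqueness for almost all signals from overlapping windows. Those results do not apply to every element of a given subspace. To our knowledge, the dependence of the necessary number of shifts on the mask length has not previously been determined for $\B$.

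Lower bounds on noise amplification for locally supported masks, without a bandlimit, are due to Iwen, Merhi, and Perlmutter \cite{IMP}. The power law \eqref{eq:lower} is analogous to the power laws of super-resolution \cite{Donoho}.

Our proofs use several known ideas. The pairs behind the sharp lower bounds are supplied by a theorem of Eremenko, Gabrielov, Shapiro, and Vainshtein \cite{EGSV}, which builds on the proof of the Shapiro conjecture for rational functions \cite{EG}. The simpler pair used for overlapping windows is the complement property construction of \cite{BCE06}. The reduction to matrices of rank two is standard \cite{BCMN}, and passing from one good complexified system to almost all systems follows \cite{CEHV}. Counting the zeros of a Wronskian in order to join local pieces of a signal appears in \cite{GLR}. The main new steps are Lemmas \ref{lem:local} and \ref{lem:poly}, which extract enough such zeros from a single mask.

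Section \ref{sec:prelim} collects notation and three elementary lemmas. Section \ref{sec:lower} proves Theorem \ref{thm:lower}. Section \ref{sec:upper} proves Theorems \ref{thm:all} and \ref{thm:sharp} and Corollary \ref{cor:band}, and Section \ref{sec:future} lists what remains open.

\section{Notation and Preliminary Results}\label{sec:prelim}

Let $h=2\pi/d$ and $t_\ell=2\pi\ell/L$. Let $\Pg$ be the space of functions $f(t)=\sum_{r\in[\gamma]_0}c_re^{\ii rt}$, with the Euclidean inner product of the coefficient vectors $\mathbf c$. The formula $x_n=f(nh)$ identifies $\Pg$ with $\B$ and multiplies inner products by $d$. A nonzero $f\in\Pg$ vanishes at no more than $\gamma-1$ pixels.

To a matrix $X\in\C^{\gamma\times\gamma}$ we associate the functions
\[
X(s,t)=\sum_{r,r'\in[\gamma]_0}X_{r,r'}\,e^{\ii(rs-r't)}
\qquad\text{and}\qquad
X_\ell(s,t)=X(t_\ell+hs,\,t_\ell+ht).
\]
If $\x,\y\in\B$ correspond to $f,g\in\Pg$ with coefficient vectors $\mathbf c,\mathbf c'$, their \emph{lifted difference} is $X=\mathbf c\mathbf c^*-\mathbf c'\mathbf c'^*$. It is Hermitian, has rank at most two, and satisfies $X(s,t)=f(s)\overline{f(t)}-g(s)\overline{g(t)}$.

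For a pair $\m,\widetilde\m\in\C^\delta$ and a function $T$ of two variables, define
\[
\Lambda_\omega(T)=\sum_{\substack{i,j\in[\delta]_0\\ j-i=\omega}}m_j\,\widetilde m_i\,T(j,i),\qquad|\omega|<\delta.
\]
When $\widetilde\m=\overline\m$ and $X$ is the lifted difference of $\x$ and $\y$, expanding the square in \eqref{eq:Y} gives
\begin{equation}\label{eq:lift}
Y_{k,\ell}(\x)-Y_{k,\ell}(\y)=\sum_{|\omega|<\delta}e^{-2\pi\ii\omega k/K}\,\Lambda_\omega(X_\ell).
\end{equation}

The following three lemmas are proved in the appendix. The first reduces recovery to a statement about matrices of rank two.

\begin{lem}\label{lem:lift}
Let $\widetilde\m=\overline\m$ and $\eta>0$. Suppose that $\max_{\ell,\omega}|\Lambda_\omega(X_\ell)|\geq\eta\|X\|_F$ for all Hermitian $X$ of rank at most two. Then $\m$ recovers $\B$, and least squares satisfies \eqref{eq:amp} with $C=2\sqrt2\,d/(\eta\sqrt K)$.
\end{lem}

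The second lets us pass from a very rapidly decaying mask to an ordinary one.

\begin{lem}\label{lem:generic}
Let $\mathcal V$ be a cone in a complex coordinate space, defined by homogeneous polynomials with algebraic coefficients. Consider finitely many linear forms on this space whose coefficients are polynomials in $(\m,\widetilde\m)$ with algebraic coefficients. Call $(\m,\widetilde\m)$ \emph{good} if the forms have no common zero in $\mathcal V\setminus\{0\}$.
\begin{enumerate}
\item[(i)] If some pair is good, then $(\m,\overline\m)$ is good for almost every $\m\in\C^\delta$.
\item[(ii)] Let $\m(\eps)=(\eps^{\varphi_j})_{j\in[\delta]_0}$, where the $\varphi_j$ are nonnegative integers. If $(\m(\eps),\m(\eps))$ is good for some $\eps$, then it is good for every transcendental $\eps$.
\end{enumerate}
\end{lem}

The third counts the zeros of a Wronskian and of its discrete analogue.

\begin{lem}\label{lem:zeros}
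Let $P,Q$ be linearly independent polynomials of degree at most $D$. Then $u\,(P(u)Q'(u)-P'(u)Q(u))$ is a nonzero polynomial with at most $2D-2$ nonzero roots, counted with multiplicity. If $D<d$ and $q=e^{\ii h}$, the same is true of $P(u)Q(qu)-P(qu)Q(u)$.
\end{lem}

\section{Ambiguous Signals via Real Schubert Calculus}\label{sec:lower}

Suppose that $F$ and $G$ are real-valued functions which are linearly dependent on each window. Then $F+\ii G$ and $F-\ii G$ agree up to a phase on each window. Dependence on one window imposes $\delta-1$ conditions on the plane spanned by $F$ and $G$, and the planes in a $\gamma$-dimensional space form a family of dimension $2\gamma-4$. This count produces a complex plane when $(\delta-1)L\leq2\gamma-4$, but the construction needs a real one. That is provided by the following theorem, which we state in terms of polynomials.

\begin{thm}[See {\cite[Theorem 1 and Section 2]{EGSV}}]\label{thm:EGSV}
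Let $A_1,\dots,A_n\subset\R$ be finite sets lying in pairwise disjoint closed intervals, with $2\leq|A_j|\leq D$ and $\sum_j(|A_j|-1)=2D-2$. Consider the two-dimensional spaces of complex polynomials of degree at most $D$ which contain, for each $j$, a nonzero polynomial vanishing on $A_j$. For a generic choice of the sets, each such space has a real basis, and their number equals the number of semistandard Young tableaux with two rows of length $D-1$ in which each $j$ occurs $|A_j|-1$ times.
\end{thm}

This number is positive. Indeed, list the $2D-2$ entries in nondecreasing order and put the first half in the first row. The columns increase strictly because no value occurs more than $D-1$ times.

Let $\Tg$ be the space of real-valued functions of the form $e^{-\ii(\gamma-1)t/2}f(t)$ with $f\in\Pg$, with the inner product inherited from $\Pg$. It is translation invariant, and the functions $\cos^{\gamma-1-r}(t/2)\sin^r(t/2)$, $r\in[\gamma]_0$, form a real basis of it.

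\begin{lem}\label{lem:plane}
Let $L\geq2$ and $b\geq1$ be integers with $(b-1)L\leq2\gamma-4$.
\begin{enumerate}
\item[(i)] Let $A_0,\dots,A_{L-1}\subset[0,2\pi)$ be sets of $b$ points lying in pairwise disjoint closed intervals. Then some two-dimensional subspace of $\Tg$ contains, for each $\ell$, a nonzero function vanishing on $A_\ell$.
\item[(ii)] Some two-dimensional subspace of $\Tg$ contains, for each $\ell$, a nonzero function with a zero of order at least $b$ at $t_\ell$.
\end{enumerate}
\end{lem}

\begin{proof}
If $b=1$ then any plane works, so let $b\geq2$. Since $L\geq2$, we have $b\leq\gamma-1$.

For (i), translate the points into $(-\pi,\pi)$. The formula $F(t)=\cos^{\gamma-1}(t/2)P(\tan(t/2))$ identifies $\Tg$ with the real polynomials $P$ of degree at most $D=\gamma-1$. Add $2\gamma-4-(b-1)L$ two-point sets in further disjoint intervals. After an arbitrarily small perturbation of the points, Theorem \ref{thm:EGSV} gives a real plane with the required vanishing. Here the vanishing polynomials can be taken real by passing to real or imaginary parts. Normalize them, and let the perturbation tend to zero. By compactness of the real Grassmannian and of the unit sphere, a subsequence converges to a solution for the original points.

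For (ii), apply (i) to sets $A_\ell$ which shrink to $t_\ell$, take a limit in the same way, and use Rolle's theorem.
\end{proof}

\begin{proof}[The Proof of Theorem \ref{thm:lower}]
Given a plane $\Pi\subseteq\Tg$ with orthonormal basis $F,G$, put
\[
f(t)=e^{\ii(\gamma-1)t/2}\,\frac{F(t)+\ii G(t)}{\sqrt2},\qquad
g(t)=e^{\ii(\gamma-1)t/2}\,\frac{F(t)-\ii G(t)}{\sqrt2}.
\]
These are orthonormal in $\Pg$. The corresponding signals $\x,\y\in\B$ are therefore orthogonal, with $\|\x\|_2=\|\y\|_2=\sqrt d$. Their lifted difference satisfies
\begin{equation}\label{eq:det}
|X(s,t)|=|G(s)F(t)-F(s)G(t)|,
\end{equation}
and the right side is the same for every orthonormal basis of $\Pi$.

(i) Suppose that $a\geq\delta$ and $(\delta-1)L\leq2\gamma-4$. Take $\Pi$ from Lemma \ref{lem:plane}(i), with $b=\delta$ and $A_\ell=t_\ell+h[\delta]_0$. On $A_\ell$ a nontrivial real combination of $F$ and $G$ vanishes, so $F+\ii G$ takes values in a line $e^{\ii\psi_\ell}\R$. Hence $\y=e^{-2\ii\psi_\ell}\x$ on the $\ell$-th window.

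Suppose instead that $a\leq\delta$ and $\gamma>\lceil L/2\rceil a+\delta-a$. The first $\lceil L/2\rceil$ windows cover at most $\gamma-1$ pixels, so some nonzero $\mathbf u\in\B$ vanishes on all of them. Likewise some nonzero $\mathbf v\in\B$ vanishes on all the remaining windows. Since every pixel is covered, $\mathbf u$ and $\mathbf v$ have disjoint supports. Thus $\mathbf u+\mathbf v$ and $\mathbf u-\mathbf v$ are linearly independent and agree up to a sign on each window.

(ii) By \eqref{eq:p} we have $(p-1)L\leq2\gamma-4$, so we may take $\Pi$ from Lemma \ref{lem:plane}(ii) with $b=p$. Fix $\ell$, and evaluate \eqref{eq:det} in an orthonormal basis for which $G$ has a zero of order at least $p$ at $t_\ell$. By the Cauchy--Schwarz inequality, $|F|\leq\sqrt\gamma$ and $|G^{(p)}|\leq\sqrt\gamma\,(\gamma/2)^p$. Taylor's theorem now gives
\[
|X_\ell(j,i)|\leq\frac{2\gamma}{p!}\Big(\frac{\pi\gamma\delta}{d}\Big)^p\qquad\text{for all }i,j\in[\delta]_0.
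\]
Let $N=Y(\y)-Y(\x)$. By \eqref{eq:lift} and $\|\m\|_1^2\leq\delta$,
\[
\|N\|_F\leq\sqrt{KL}\,\frac{2\gamma\delta}{p!}\Big(\frac{\pi\gamma\delta}{d}\Big)^p.
\]
Suppose that $\Delta$ satisfies \eqref{eq:amp}. Applying it to $\y$ with no noise shows that $\Delta(Y(\y))$ equals $\y$ up to a phase. Applying it to $\x$ with noise $N$ then gives $C\|N\|_F\geq\|\x\|_2\dist(\x,\y)=\sqrt2\,d$. Since $\pi/\sqrt2>1$, this implies \eqref{eq:lower}.
\end{proof}

\section{Recovery Guarantees}\label{sec:upper}

\subsection{Recovery in Every Dimension}

We study the mask $m_j=\eps^{j^2}$ as $\eps\to0$. Its first entry dominates, so if the signals are not small at the first pixel of a window, that pixel acts as a holographic reference for the others. The difficulty is that the signals may depend on $\eps$ and be small at the first several pixels. The next lemma shows that each pixel lost in this way breaks at most one link between neighboring pixels, apart from one further link per window.

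\begin{lem}\label{lem:local}
Let $\eps\to0^+$ along a sequence. For each $\eps$, let $0<\sigma\leq1$, and let $v_j=(F_j,G_j)$ and $\widetilde v_j=(\widetilde F_j,\widetilde G_j)$, $j\in[\delta]_0$, be vectors in $\C^2$ satisfying
\begin{equation}\label{eq:local}
\sum_{\substack{i,j\in[\delta]_0\\ j-i=\omega}}\eps^{i^2+j^2}\Big(F_j\overline{\widetilde F_i}+\sigma G_j\overline{\widetilde G_i}\Big)=0\qquad\text{for all }|\omega|<\delta.
\end{equation}
Suppose that $v_j\to v_j^0$ and $\widetilde v_j\to\widetilde v_j^0$, and that the sequence $\widetilde v_0^0,\dots,\widetilde v_{\delta-1}^0$ begins with exactly $z$ zero vectors. Then $\det(v_j^0,v_{j+1}^0)\neq0$ for at most $z+1$ indices $j$.
\end{lem}

\begin{proof}
We may assume that $z<\delta$ and that $\eps$ is small. Below, $C$ denotes constants independent of $\eps$. Put $w_i=(\widetilde F_i,\sigma\widetilde G_i)$, so that the bracket in \eqref{eq:local} is $\langle v_j,w_i\rangle$. Since $\widetilde v_z^0\neq0$ and $\sigma\leq1$,
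\begin{equation}\label{eq:wz}
\sigma\leq C\|w_z\|.
\end{equation}

For $j\in[\delta]_0$, let $\iota(j)$ be the smallest $i\in[\delta]_0$ which maximizes
\[
E_j(i)=\eps^{i^2+2ij}\|w_i\|.
\]
The maximum is positive by \eqref{eq:wz}. Since $E_{j+1}(i)=\eps^{2i}E_j(i)$, the function $\iota$ is nonincreasing. After passing to a subsequence, $\iota$ does not depend on $\eps$, and $w_i/\|w_i\|$ converges to a unit vector $e_i$ for each $i$ in the range of $\iota$.

Fix $j$ and let $i=\iota(j)$. The terms of \eqref{eq:local} with $\omega=j-i$ are indexed by the pairs $(i+\nu,j+\nu)$, and
\[
\eps^{(i+\nu)^2+(j+\nu)^2}\|w_{i+\nu}\|=\eps^{j^2-2ij+\nu^2}E_j(i+\nu)\leq\eps^{\nu^2}\,\eps^{i^2+j^2}\|w_i\|.
\]
The vectors $v_{j+\nu}$ are bounded, so isolating the term $\nu=0$ yields
\begin{equation}\label{eq:witness}
|\langle v_j,w_{\iota(j)}\rangle|\leq C\eps\,\|w_{\iota(j)}\|.
\end{equation}
In the limit, $v_j^0$ is orthogonal to $e_{\iota(j)}$. Therefore
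\begin{equation}\label{eq:link}
\iota(j)=\iota(j+1)\quad\Longrightarrow\quad\det(v_j^0,v_{j+1}^0)=0.
\end{equation}

Let $j_0$ be the first index at which the first coordinate of $v_j^0$ is nonzero. If there is no such index, all the determinants vanish. Let $i=\iota(j_0)$. By \eqref{eq:witness},
\[
|F_{j_0}|\,|\widetilde F_i|\leq C\sigma+C\eps|\widetilde F_i|.
\]
As $|F_{j_0}|$ is bounded below, this gives $|\widetilde F_i|\leq C\sigma$. Hence $\|w_i\|\leq C\sigma$, and so $\|w_i\|\leq C\|w_z\|$ by \eqref{eq:wz}. If $i>z$, it would follow that $E_{j_0}(i)\leq C\eps E_{j_0}(z)$, contradicting the choice of $i$. Thus $\iota(j_0)\leq z$.

Since $\iota$ is nonincreasing and nonnegative, \eqref{eq:link} shows that at most $z$ of the determinants with $j\geq j_0$ are nonzero. Those with $j\leq j_0-2$ vanish, because both first coordinates are zero. Only $j=j_0-1$ remains.
\end{proof}

In the global count, a lost pixel is a common zero of two polynomials. Dividing it out lowers the bound of Lemma \ref{lem:zeros} by two, which pays for the pixel itself and for the link it breaks.

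\begin{proof}[The Proof of Theorem \ref{thm:all}]
Fix the parameters and $n$ windows satisfying \eqref{eq:count}. We use Lemma \ref{lem:generic}, with $\mathcal V$ the cone of all complex $\gamma\times\gamma$ matrices of rank at most two and with the forms $X\mapsto\Lambda_\omega(X_\ell)$. We claim that the pair $m_j=\widetilde m_j=\eps^{j^2}$ is good for some $\eps\in(0,1)$.

Suppose not. Then for every $\eps\in(0,1)$ the forms annihilate some nonzero $X\in\mathcal V$. By scaling and the singular value decomposition, we may write
\[
X(s,t)=F(s)\overline{\widetilde F(t)}+\sigma\,G(s)\overline{\widetilde G(t)},\qquad0\leq\sigma\leq1,
\]
where $F,G$ and $\widetilde F,\widetilde G$ are orthonormal pairs in $\Pg$. On each window the samples of these four functions satisfy \eqref{eq:local}.

If $\sigma=0$, then \eqref{eq:local} says that the product of the Laurent polynomials $\sum_j\eps^{j^2}F_ju^j$ and $\sum_i\eps^{i^2}\overline{\widetilde F_i}u^{-i}$ is zero. So $F$ or $\widetilde F$ vanishes on each window, and $M\leq2\gamma-2$. This contradicts \eqref{eq:count}. Hence $\sigma>0$ for every $\eps$. Let $\eps\to0$ along a sequence on which the two pairs converge to orthonormal pairs $F^0,G^0$ and $\widetilde F^0,\widetilde G^0$.

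Assign each of the $M$ covered pixels to the chosen window in which it has the smallest offset $j$. This partitions these pixels into initial segments $I_1,\dots,I_n$ of the chosen windows. Let $z_k$ be the number of consecutive pixels at the start of $I_k$ at which both $F^0$ and $G^0$ vanish, so that $0\leq z_k\leq|I_k|$. Define $\widetilde z_k$ in the same way from $\widetilde F^0,\widetilde G^0$. Since $\m=\widetilde\m$ is real, replacing $X$ by $X^*$ preserves the equations and exchanges the two pairs. We may therefore assume that
\[
Z:=\sum_kz_k\geq\sum_k\widetilde z_k.
\]

Call two consecutive pixels of $I_k$, neither among its first $z_k$, a \emph{link} if the values of $(F^0,G^0)$ at them are linearly dependent. The segment $I_k$ contains at least
\[
(|I_k|-1-z_k)-(\widetilde z_k+1)
\]
links. Indeed, this follows from Lemma \ref{lem:local} if $\widetilde z_k<|I_k|$, and otherwise the displayed number is negative. In total there are at least $M-2n-2Z$ links.

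Regard $F^0$ and $G^0$ as polynomials in $u=e^{\ii t}$, and divide both by the $Z$ linear factors belonging to the initial common zeros. The quotients $P,Q$ are linearly independent and have degree at most $D=\gamma-1-Z<d$. The removed factors do not vanish at either pixel of a link. So a link at pixels $r,r+1$ gives the root $u=q^r$ of $P(u)Q(qu)-P(qu)Q(u)$, and different links give different roots. By Lemma \ref{lem:zeros},
\[
M-2n-2Z\leq2D-2=2\gamma-4-2Z.
\]
This contradicts \eqref{eq:count} and proves the claim.

By Lemma \ref{lem:generic}, the pair $(\m,\overline\m)$ is good for almost every $\m$. It is also good for $m_j=\exp(-j^2/\delta^2)$, because $e^{-1/\delta^2}$ is transcendental. For a good pair, compactness gives the hypothesis of Lemma \ref{lem:lift} with some $\eta>0$. There are only countably many choices of parameters and windows, so one null set of masks serves for all of them.
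\end{proof}

\begin{remark}
Aliasing in frequency can also be allowed. If $K<2\delta-1$, almost every $\m\in\C^\delta$ still recovers $\B$, provided that \eqref{eq:count} holds with each window shortened to its first $\lfloor(K+1)/2\rfloor$ pixels. To see this, apply Lemma \ref{lem:generic}(i) to the forms on the right side of \eqref{eq:lift}. A good pair of the shorter length, padded with zeros, is good for these forms.
\end{remark}

\subsection{Recovery at the Exact Threshold}

When $d$ is large, the $\ell$-th window sees essentially a Taylor polynomial of $X(s,t)$ at $(t_\ell,t_\ell)$. We first show that one of these polynomials is already nonzero at order $p$.

\begin{lem}\label{lem:jet}
Let $\gamma,L\geq2$, and let $X\in\C^{\gamma\times\gamma}$ be nonzero, Hermitian, and of rank at most two. Then, for some $\ell$, some partial derivative of $X(s,t)$ of order between $0$ and $p$ is nonzero at $(t_\ell,t_\ell)$.
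\end{lem}

\begin{proof}
Write $X(s,t)=\lambda_1F(s)\overline{F(t)}+\lambda_2G(s)\overline{G(t)}$ with $F,G\in\Pg$ orthonormal and $\lambda_1\neq0$. Put $U(t)=X(t,t)$ and $V(t)=(\partial_sX)(t,t)$. If the conclusion fails, then at each $t_\ell$ the function $U$ vanishes to order at least $p+1$ and $V$ vanishes to order at least $p$.

If $\lambda_2=0$, then $U=\lambda_1|F|^2$ has at most $2\gamma-2$ zeros in $[0,2\pi)$, counted with multiplicity. This is impossible, since $(p+1)L\geq2\gamma-3+L\geq2\gamma-1$.

If $\lambda_2\neq0$, let $\mathcal W=FG'-F'G$. Direct computation gives
\[
G'U-GV=\lambda_1\overline F\,\mathcal W,\qquad FV-F'U=\lambda_2\overline G\,\mathcal W.
\]
Let $k$ be the smaller of the orders of vanishing of $F$ and $G$ at $t_\ell$. Both left sides vanish there to order at least $k+p$, so $\mathcal W$ vanishes to order at least $p$. Lemma \ref{lem:zeros} then gives $pL\leq2\gamma-4$, contradicting \eqref{eq:p}.
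\end{proof}

A polynomial of total degree $\delta-1$ in two variables has $\delta(\delta+1)/2$ coefficients, while one window provides only $2\delta-1$ numbers. The next lemma shows that these numbers suffice to detect it if its coefficient matrix has rank at most two.

\begin{lem}\label{lem:poly}
Let $\mathcal V_\delta$ be the cone of polynomials $T(s,t)$ of total degree at most $\delta-1$ whose coefficient matrix has rank at most two. For almost every $\m\in\C^\delta$, and for the explicit mask of Theorem \ref{thm:sharp}, the forms $\Lambda_\omega$ with $\widetilde\m=\overline\m$ have no common zero in $\mathcal V_\delta\setminus\{0\}$.
\end{lem}

\begin{proof}
Let $\varphi_j=(4j-2\delta+1)^2$. By Lemma \ref{lem:generic} and the transcendence of $e^{-1/(4\delta^2)}$, it suffices to show that the pair $m_j=\widetilde m_j=\eps^{\varphi_j}$ is good for some $\eps\in(0,1)$. Suppose not, and choose for each $\eps$ a common zero in $\mathcal V_\delta$ of unit norm. Along a sequence $\eps\to0$ these converge to a nonzero $T\in\mathcal V_\delta$. We have
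\[
\varphi_i+\varphi_j=8(j-i)^2+2(2i+2j-2\delta+1)^2.
\]
Each diagonal $j-i=\omega$ of $[\delta]_0^2$ contains exactly one point with $i+j\in\{\delta-1,\delta\}$, and that point is the unique minimizer of $\varphi_i+\varphi_j$ on the diagonal. Divide each equation by its largest weight and pass to the limit. It follows that $T$ vanishes at $\delta$ points of the line $s+t=\delta-1$ and at $\delta-1$ points of the line $s+t=\delta$.

Since $\deg T\leq\delta-1$, it vanishes on the whole first line. Thus $T=(s+t-\delta+1)T_1$ with $\deg T_1\leq\delta-2$. For the same reason $T_1$, and hence $T$, vanishes on the whole second line.

A nonzero product $P(s)\widetilde Q(t)$ cannot vanish on either line, so $T$ has rank two. Write $T=P(s)\widetilde Q(t)-Q(s)\widetilde P(t)$, where $P,Q$ and $\widetilde P,\widetilde Q$ are linearly independent pairs. The nonconstant rational functions $R=Q/P$ and $\widetilde R=\widetilde Q/\widetilde P$ then satisfy
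\[
\widetilde R(\delta-1-s)=R(s)=\widetilde R(\delta-s).
\]
This is a contradiction, because a nonconstant rational function cannot be periodic.
\end{proof}

\begin{proof}[The Proof of Theorem \ref{thm:sharp}]
Let $\m$ satisfy the conclusion of Lemma \ref{lem:poly}, and let $\widetilde\m=\overline\m$. Condition \eqref{eq:threshold} says that $p\leq\delta-1$. By Lemma \ref{lem:lift}, it suffices to find $c>0$ such that, for all large multiples $d$ of $L$,
\begin{equation}\label{eq:goal}
\max_{\ell,\omega}|\Lambda_\omega(X_\ell)|\geq c\,h^p\,\|X\|_F\qquad\text{for all Hermitian $X$ of rank at most two.}
\end{equation}

If there is no such $c$, then along a sequence $h\to0$ there are Hermitian matrices $X=X^{(h)}$ of rank at most two with $\|X\|_F=1$ and $\Lambda_\omega(X_\ell)=o(h^p)$ for all $\ell$ and $\omega$. We may assume that they converge to a matrix $X^0$. The points $t_\ell$ do not depend on $h$, so we may fix an index $\ell$ given by Lemma \ref{lem:jet} for $X^0$. Expand
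\[
X_\ell(s,t)=\sum_{\alpha,\beta\geq0}\tau_{\alpha,\beta}\,s^\alpha t^\beta,\qquad
\tau_{\alpha,\beta}=\frac{h^{\alpha+\beta}}{\alpha!\,\beta!}\,(\partial_s^\alpha\partial_t^\beta X)(t_\ell,t_\ell),
\]
and let $\tau=\max_{\alpha+\beta\leq p}|\tau_{\alpha,\beta}|$. By the choice of $\ell$, there is $c'>0$ such that $\tau\geq c'h^p$ for small $h$. On the other hand, $|\tau_{\alpha,\beta}|\leq\gamma(\gamma h)^{\alpha+\beta}/(\alpha!\,\beta!)$. So the terms with $\alpha+\beta>p$ contribute $O(h^{p+1})=o(\tau)$, uniformly on $[0,\delta]^2$.

After passing to a subsequence, $X_\ell/\tau$ therefore converges, both coefficientwise and uniformly on $[0,\delta]^2$, to a nonzero polynomial $T$ of total degree at most $p\leq\delta-1$. Each $X_\ell$ is a sum of two products of a function of $s$ and a function of $t$, so all $3\times3$ minors of $(\tau_{\alpha,\beta})$ vanish. Hence $T\in\mathcal V_\delta$. Finally, $\Lambda_\omega(T)=\lim\Lambda_\omega(X_\ell)/\tau=0$ for every $\omega$. This contradicts Lemma \ref{lem:poly} and proves \eqref{eq:goal}.
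\end{proof}

\begin{proof}[The Proof of Corollary \ref{cor:band}]
The upper bounds follow from Theorem \ref{thm:lower}(i), since $\lceil L/2\rceil a+\delta-a<d/2+\delta$. Every nonzero mask recovers $\mathcal B_1$, so for the lower bounds we need only consider bandwidths $\gamma\geq2$.

If $a\geq\delta$, the lower bound is Theorem \ref{thm:all} with $n=L$ and $M=\delta L$, and the equality for large $d$ is Theorem \ref{thm:sharp}. If $a\leq\delta$, let $r=\lfloor\delta/a\rfloor>\delta/(2a)$. The windows whose index is divisible by $r$ cover all $d$ pixels, and their number is $n=\lceil L/r\rceil<2d/\delta+1$. Theorem \ref{thm:all} gives
\[
\gamma^*\geq\Big\lfloor\frac{d+3}{2}\Big\rfloor-n>\frac d2-\frac{2d}{\delta}.\qedhere
\]
\end{proof}

\section{Future Work}\label{sec:future}

For disjoint windows, we have shown that no mask recovers $\B$ if $\delta\leq p$ and that almost every mask does if $\delta\geq p+2$. The case $\delta=p+1$ is settled only for large $d$. The pixel lost for small $d$ is the index $j_0-1$ in the proof of Lemma \ref{lem:local}, and we do not know whether this loss ever reflects a real ambiguity. For overlapping windows, the exact value of $\gamma^*$ within the range of Corollary \ref{cor:band} remains open. It would also be useful to make the constants in Theorem \ref{thm:sharp} explicit, and to find a fast algorithm which works with $O(1+\gamma/\delta)$ shifts.

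\section*{Appendix}

Here we prove the lemmas stated in Section \ref{sec:prelim}.

\begin{proof}[The Proof of Lemma \ref{lem:lift}]
Let $X$ be the lifted difference of $\x,\y\in\B$, so that $\|\x\x^*-\y\y^*\|_F=d\|X\|_F$. Since $K\geq2\delta-1$, the integers $|\omega|<\delta$ are distinct modulo $K$. Parseval's identity and \eqref{eq:lift} give
\[
\|Y(\x)-Y(\y)\|_F^2=K\sum_{\ell,\omega}|\Lambda_\omega(X_\ell)|^2\geq\frac{K\eta^2}{d^2}\|\x\x^*-\y\y^*\|_F^2.
\]
With $S=\|\x\|_2^2+\|\y\|_2^2$ and $\rho=|\langle\x,\y\rangle|$, we have
\[
\|\x\x^*-\y\y^*\|_F^2=\|\x\|_2^4+\|\y\|_2^4-2\rho^2\geq\tfrac12(S-2\rho)(S+2\rho)\geq\tfrac12\dist(\x,\y)^2\|\x\|_2^2.
\]
Thus $\m$ recovers $\B$. Taking $\y=\mathbf 0$ shows that $\|Y(\cdot)\|_F$ is coercive on $\B$, so $\|Y(\y)-Y(\x)-N\|_F$ has a minimizer $\y=\x_e\in\B$. It satisfies $\|Y(\x_e)-Y(\x)\|_F\leq2\|N\|_F$, and the two displays give the stated constant.
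\end{proof}

\begin{proof}[The Proof of Lemma \ref{lem:generic}]
By the main theorem of elimination theory, the pairs which are not good are the common zeros of a family of polynomials in $(\m,\widetilde\m)$ with algebraic coefficients. Given a good pair, choose a member $H$ of this family which does not vanish there. Then $H(\m,\overline\m)$ is a nonzero polynomial in the real and imaginary parts of $\m$, so its zero set has measure zero. This proves (i). In (ii), choose $H$ for the given good pair. Then $H(\m(\eps),\m(\eps))$ is a nonzero polynomial in $\eps$ with algebraic coefficients, so all its roots are algebraic.
\end{proof}

\begin{proof}[The Proof of Lemma \ref{lem:zeros}]
A change of basis in the span of $P,Q$ multiplies both expressions by a nonzero constant. So we may assume that $P,Q$ are monic of degrees $D_1<D_2\leq D$. The coefficient of $u^{D_1+D_2}$ is $D_2-D_1\neq0$ in the first expression. In the second it is $q^{D_2}-q^{D_1}$, which is nonzero when $D<d$. Both expressions have degree $D_1+D_2\leq2D-1$ and vanish at $u=0$.
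\end{proof}

\end{document}
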